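\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\M}{\mathcal M}
\newcommand{\F}{\mathcal F}
\newcommand{\A}{\mathcal A}
\newcommand{\Sph}{\mathsf{Sph}}
\newcommand{\Ind}{\mathsf{Ind}}
\newcommand{\Weak}{\mathsf{Weak}}
\newcommand{\cl}[1]{\langle #1\rangle}
\newcommand{\col}{\operatorname{col}}
\newcommand{\win}{\operatorname{win}}
\newcommand{\maj}{\operatorname{maj}}
\newcommand{\post}[2]{\par\noindent{\bf (#1)}\hspace{2mm}#2\par}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{observation}{Observation}
\newtheorem{lemma}{Lemma}

\title{System of Spheres-based Two Level Credibility-limited Revisions Have No Finite First-order Axiomatization in $k$-CNF}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A {\em two level credibility-limited revision} accepts an input, merely makes room for it, or ignores it. Garapa, Ferm\'e and Reis characterized the sphere-based operators of this kind by eleven postulates, for languages with all Boolean connectives. We show that no such theorem holds when beliefs and inputs are conjunctions of clauses of at most $k$ literals, for any fixed $k$. No finite set of first-order postulates, independent of the number of atoms, characterizes the operators given by systems of spheres with expressible sets of closest worlds. The same holds for the operators induced by AGM revisions under the known credibility conditions. The second level is responsible: without it, five postulates suffice for every $k\ge3$. We also show that recognizing the induced operators from their tables is NP-complete for $k=1$, NP-intermediate for $k=2$ under the Exponential Time Hypothesis, and polynomial for $k\geq3$. Finally, we give a representation theorem with one second-order postulate for every finite logic with conjunction in which single worlds are expressible.
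\end{abstract}

\section{Introduction}

The theory of {\em belief change} describes how an agent should respond to new information. Its central results, beginning with the AGM model \cite{AGM} and Grove's systems of spheres \cite{Grove}, are representation theorems, which show that a construction produces exactly the operators obeying a short list of postulates. These theorems were first proved for languages closed under the Boolean connectives. Since knowledge bases are usually written in poorer languages, much effort has gone into removing that assumption. For AGM revision the effort has succeeded \cite{DP,DPW,FRS}.

An AGM revision accepts every input. A {\em credibility-limited revision} (CL revision) \cite{HFCF} accepts only the credible ones. A {\em two level CL revision} \cite{Bonanno,Garapa} has a third response for inputs of intermediate credibility: the agent keeps those of her beliefs that would survive a revision by the input, and acquires no new ones. Garapa, Ferm\'e and Reis \cite[Theorem 1]{GFR} proved that three descriptions of these operators agree. The first is a list of eleven postulates, the second uses a system of spheres with two boundaries, and the third uses an AGM revision and two sets of credible sentences.

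In this paper we ask how far the Boolean assumption of that theorem can be weakened. We consider the logics of $k$-CNF formulas. For $k\geq3$ these are harmless for the earlier theories. Every AGM revision still comes from a system of spheres, and five postulates still characterize the sphere-based CL revisions with one level. Nevertheless, we prove that {\em for no fixed $k$ does a finite set of first-order postulates characterize either of the two constructions of \cite{GFR} over all finite sets of atoms}. The postulates may alternate quantifiers and may use arbitrary side conditions on formulas. As usual in restricted languages, we take the supplementary AGM postulates in their conjunctive form, and we require the closest worlds of an input to form an expressible set.

The obstruction is a loss of information. In a Boolean language, the underlying revision can be recovered from a second level outcome by adding the input back. In $k$-CNF it cannot, and one has to decide whether a suitable revision exists at all. We determine the complexity of this decision for each $k$ (for $k=2$, under the Exponential Time Hypothesis). We also show that a second-order postulate restores a representation theorem for the sphere-based operators.

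Section 2 fixes the logical setting. Section 3 states the constructions of \cite{Garapa,GFR} in that setting and treats the case of one level. Section 4 presents the theorems. Section 5 discusses related works and Section 6 concludes. All proofs are in the Appendix.

\section{Background}

\subsection{Formal Preliminaries}

We identify sentences and belief sets with their sets of models, so that the postulates of closure and extensionality hold automatically. A {\em finite logic} consists of a finite set $\M$ of worlds and a family $\F$ of subsets of $\M$ that is closed under intersection and contains $\emptyset$, $\M$ and all singletons. The members of $\F$ are called {\em closed}; they are the expressible propositions. The letters $A,B$ denote closed sets, and $K$ is a nonempty closed set representing the agent's beliefs. The smallest closed superset of $X\subseteq\M$ is $\cl X$. The sentences common to the theories of $A$ and $B$ have the set of models $\cl{A\cup B}$. Two sets {\em meet} if they are not disjoint.

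In the logic $\F_{k,n}$, a world is a subset of a set of $n$ atoms, namely the set of atoms true in it. A set of worlds is closed if it is defined by a conjunction of clauses with at most $k$ literals each. Thus $k=1$ gives conjunctions of literals, $k=2$ gives Krom logic, and $k=n$ gives full propositional logic. We write $\triangle$ for symmetric difference, and $\maj T$ for the set of atoms true in at least two members of a triple $T$ of worlds.

\begin{observation}\label{closure}
The following hold in $\F_{k,n}$.

(a) $w\notin\cl X$ if and only if some set of at most $k$ atoms meets $w\triangle x$ for every $x\in X$.

(b) Every set of at most $k$ worlds is closed.

(c) Let $k\ge2$, $|X|=k+1$ and $w\notin X$. Then $w\in\cl X$ if and only if the sets $w\triangle x$, for $x\in X$, are pairwise disjoint. In that case $w=\maj T$ for every triple $T\subseteq X$, and $\cl X=X\cup\{w\}$.
\end{observation}

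\subsection{AGM Revisions}

An {\em operator} on $K$ is a function from $\F$ to $\F$.

\begin{definition}[\cite{AGM,KM}]
An operator $A\mapsto K\star A$ is an AGM revision if it satisfies:
\post{R1}{$K\star A\subseteq A$.}
\post{R2}{If $A$ meets $K$, then $K\star A=A\cap K$.}
\post{R3}{If $A\neq\emptyset$, then $K\star A\neq\emptyset$.}
\post{R4}{If $B\subseteq A$ and $B$ meets $K\star A$, then $K\star B=B\cap(K\star A)$.}
\end{definition}

Condition (R4) combines the two supplementary postulates in their conjunctive form, as in \cite{DPW,FRS}. In a Boolean language this definition agrees with the one in \cite{GFR}.

\section{Two Level Credibility-limited Revisions in Finite Logics}

\subsection{Constructions}

\begin{definition}[\cite{Bonanno,Garapa}]
Let $\star$ be an AGM revision on $K$ and let $C_H,C_L$ be disjoint subsets of $\F$. The operator induced by $\star$, $C_H$ and $C_L$ is
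\[
K\odot A=\begin{cases}
K\star A&\text{if }A\in C_H,\\
\cl{K\cup(K\star A)}&\text{if }A\in C_L,\\
K&\text{otherwise.}
\end{cases}
\]
\end{definition}

The conditions on $C_H$ and $C_L$ used in \cite{Garapa,GFR} can be stated without negation:
\post{C1}{$\emptyset\notin C_H\cup C_L$, $K\in C_H$, and closed supersets of members of $C_H$ are in $C_H$.}
\post{C2}{If $A\notin C_H\cup C_L$ and $B\in C_H\cup C_L$, then $A$ does not meet $K\star B$.}
\post{C3}{If $A\notin C_H$ and $B\in C_H$, then $A$ does not meet $K\star B$.}

\smallskip
Let $\Weak$ be the class of operators that can be induced so that (C1) and (C2) hold, and $\Ind$ the class of those that can be induced so that all three hold. In a Boolean language, $\Weak$ is the class axiomatized in \cite{Garapa} and recalled in \cite[Observation 3]{GFR}, and $\Ind$ is the class in the third condition of \cite[Theorem 1]{GFR}.

\begin{definition}[\cite{GFR}]
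A two level system of spheres centred on $K$ is a pair $(\mathbb S_i,\mathbb S)$, where $\mathbb S$ is a chain of subsets of $\M$ with least member $K$, and $\mathbb S_i$ is a nonempty initial segment of $\mathbb S$. Let $S_A$ be the least sphere meeting $A$, if there is one. The system induces the operator
\[
K\odot A=\begin{cases}
S_A\cap A&\text{if }S_A\in\mathbb S_i,\\
\cl{K\cup(S_A\cap A)}&\text{if }S_A\in\mathbb S\setminus\mathbb S_i,\\
K&\text{if no sphere meets }A.
\end{cases}
\]
\end{definition}

Following the treatment of revision in \cite{DP,DPW,FRS}, we only admit systems that are {\em min-expressible}: $S_A\cap A$ is closed whenever it is defined. This is automatic in full propositional logic over finitely many atoms. Let $\Sph$ be the class of operators induced by min-expressible systems. The classes $\Ind$ and $\Weak$ do not depend on this convention.

\begin{observation}\label{inclusions}
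In every finite logic, $\Sph\subseteq\Ind\subseteq\Weak$. If all sets of at most three worlds are closed, then $\Sph=\Ind$, and the operators obtainable with $\mathbb S_i=\mathbb S$ are those obtainable with $C_L=\emptyset$.
\end{observation}

\subsection{Postulates}

\begin{definition}\label{fo}
Fix $k$, and for each large $n$ a belief set $K\in\F_{k,n}$. A first-order postulate is a first-order sentence whose variables range over $\F_{k,n}$. It may use a function symbol for the operator, and any relation symbols whose interpretations are fixed in advance for each $n$, independently of the operator. A set of postulates characterizes a sequence of classes $\mathcal C_n$ if, for all sufficiently large $n$, the operators on $K$ satisfying it are exactly those in $\mathcal C_n$.
\end{definition}

This notion is deliberately generous. Postulates can quantify over worlds, since singletons are closed. The fixed relations can express entailment between arbitrary Boolean combinations of formulas, or compare numbers of models, and they need not be computable. Postulates in the sense of Tur\'an and Yaggie \cite{TY} are covered, with the operator applied to expressible inputs.

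When the second level is absent, the postulates of \cite{HFCF} are easily adapted.

\begin{observation}\label{one}
In every finite logic, $\odot$ can be induced with $C_L=\emptyset$ and (C1)--(C3) if and only if it satisfies:
\post{Consistency}{$K\odot A\ne\emptyset$.}
\post{Relative Success}{$K\odot A\subseteq A$ or $K\odot A=K$.}
\post{Vacuity}{If $A$ meets $K$, then $K\odot A=A\cap K$.}
\post{Strong Regularity}{If $A$ meets $K\odot B$, then $K\odot A\subseteq A$.}
\post{Restriction}{If $B\subseteq A$ and $B$ meets $K\odot A$, then $K\odot B=B\cap(K\odot A)$.}
\noindent Hence, for $k\geq3$, these postulates characterize the sphere-based operators of $\F_{k,n}$ with $\mathbb S_i=\mathbb S$.
\end{observation}

\section{Limits of the Representation Theorem}

\subsection{Lower bounds}

For each $k$, one small belief set suffices. Let $n\geq2k+1$, and let $K_k\in\F_{k,n}$ be the set of models of the clauses
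\[
\gamma_i=\neg p_i\vee r_1\vee\dots\vee r_{k-1}\qquad(0\le i\le k+1).
\]

\begin{theorem}\label{main}
Fix $k\ge1$. For each $n\geq 2k+1$, let $\mathcal C_n$ be a class of operators on $K_k$ in $\F_{k,n}$ such that $\Sph\subseteq\mathcal C_n\subseteq\Weak$. Then no finite set of first-order postulates characterizes the classes $\mathcal C_n$. In particular, this holds for each of $\Sph$, $\Ind$ and $\Weak$.
\end{theorem}

Thus any finite set of first-order postulates that is sound for the sphere-based operators also admits operators that lie outside even the larger class of \cite{Garapa}.

For $k\geq2$ the idea is as follows. Suppose that a world $a$ violates all the clauses $\gamma_i$ that a world $y$ violates, and one more. Second level outcomes then cannot tell whether $y$ is as plausible as $a$ or less plausible. However, the closest worlds of an input must form a closed set, so a tie among $k+1$ worlds can force a further world into the tie. We build long chains in which each hidden tie forces the next, and the last tie is forbidden. Whether the operator can be represented then depends on the parity of a string of bits. Since a postulate can quantify over $2^{O(n^k)}$ formulas, the chains must be longer than any prescribed power of $n$. The main work is to fit them into $n$ atoms without forcing unintended ties.

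The next theorem concerns characterizations of any form that can be checked efficiently. The {\em table} of an operator lists all pairs $(A,K\odot A)$, with sets written as bit vectors indexed by the worlds. The Exponential Time Hypothesis (ETH) \cite{IP} implies that 3-SAT with $N$ variables cannot be decided in time $2^{o(N)}$.

\begin{theorem}\label{complexity}
Fix $k\geq1$. The problem of deciding, from the table of an operator on $K_k$ in $\F_{k,n}$, whether it belongs to $\Ind$ is in NP. Moreover:

1. For $k=1$ it is NP-complete.

2. For $k=2$, if ETH holds, it is neither in P nor NP-complete under polynomial time many-one reductions.

3. For $k\ge3$ it is in P.
\end{theorem}

The acyclicity scheme of \cite{DP,DPW} has infinitely many instances, but it can be checked on a table in polynomial time. So, unless P${}={}$NP, adding schemes of this sort cannot characterize $\Ind$ for conjunctions of literals.

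\subsection{A representation theorem}

The restriction to first-order postulates in Theorem \ref{main} is necessary. Given an operator $\odot$, put
\[
H=\{w:K\odot\{w\}=\{w\}\},\qquad P=\{w:w\in K\odot\{w\}\}.
\]
For arbitrary sets of worlds $S$ and $X$, let $o_S(X)=X$ if $H\not\subseteq S$, and $o_S(X)=\cl{K\cup X}$ otherwise. A {\em layer over $S$} is a nonempty set $L\subseteq\M\setminus S$ with the following property: whenever $A$ meets $L$ but not $S$, the set $A\cap L$ is closed and $K\odot A=o_S(A\cap L)$. Consider the postulates:

\post{Rejection}{If $A$ does not meet $P$, then $K\odot A=K$.}
\post{Layering}{If $K\subseteq S\subsetneq H$ or $H\subseteq S\subsetneq P$, then there is a layer over $S$.}

\smallskip\noindent Layering is second-order, because $S$ and $L$ need not be closed.

\begin{theorem}\label{rep}
Let $K$ be a nonempty closed set in a finite logic, and let $\odot$ be an operator on $K$. The following are equivalent:

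1. $\odot$ satisfies vacuity, rejection and layering.

2. $\odot\in\Sph$.

\noindent These conditions can be decided from the table in polynomial time.
\end{theorem}

\section{Related Works}

\noindent- Two level CL revisions were introduced in \cite{Bonanno}, as {\em filtered belief revision}, and in \cite{Garapa}. The sphere semantics is due to \cite{GFR}. Those papers assume the Boolean connectives, and our results do not conflict with theirs. Filtered revisions over Tarskian logics appear in \cite{GMR}, within an abstract possible worlds framework.

\smallskip\noindent- In \cite{DP}, Horn revision by total preorders was characterized by adding an acyclicity scheme to the AGM postulates. This was extended to general logics with finitely many worlds in \cite{DPW}. In \cite{FRS}, arbitrary Tarskian logics were covered, and the logics in which the scheme is unnecessary were identified. Observation \ref{inclusions} is an instance of the familiar transitivity argument of \cite{KM,FRS}. Observations \ref{closure}--\ref{one} are included as tools and for comparison.

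\smallskip\noindent- Impossibility results for finite characterizations were obtained in \cite{BN} for distance-based revision, and in \cite{TY} for certain classes of partial orders. The closest result is that of \cite{YT}, which shows that the acyclicity scheme for Horn revision cannot be replaced by finitely many postulates. In these works, postulates are universally quantified over formulas. Theorem \ref{main} allows any quantifier prefix and any side conditions. It also holds for $k\geq3$, where the AGM postulates already exclude preference cycles.

\smallskip\noindent- Our proofs use the standard translation of first-order sentences into circuits \cite{Immerman}, H\aa stad's lower bound \cite{Hastad}, the sunflower lemma \cite{ER}, and the usual random and greedy constructions of cover-free families. The algorithm of Theorem \ref{rep} follows an idea from temporal constraint satisfaction \cite{BK}, where an order is built from the bottom by finding possible first levels, using their closure under intersection.

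\section{Conclusion}

Bounding the width of clauses by $k\geq3$ preserves the finite characterizations of sphere-based revision and of sphere-based CL revision. For two levels of credibility, no bounded width preserves a finite first-order characterization. The second level conceals part of the underlying revision, and whether that part can be filled in is a global property of the operator.

For min-expressible systems of spheres, this property is captured by a second-order postulate that can be checked in polynomial time. For operators induced by AGM revisions, it is NP-complete already for conjunctions of literals.

\section{Appendix}

We use two published results.

\smallskip\noindent{\bf Sunflower lemma} \cite{ER}. Among more than $d!\,k^d$ distinct sets of size at most $d$, there are $k+1$ whose pairwise intersections are all equal.

\smallskip\noindent{\bf Parity lower bound} \cite{Hastad}. For fixed $D\geq2$, circuits of depth $D$ with negations and unbounded fan-in AND and OR gates need size $2^{\Omega(N^{1/(D-1)})}$ to compute the parity of $N$ bits.

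\smallskip
We fix a linear order of the worlds. The {\em first} world of a set refers to this order.

\subsection{Proofs of the observations}

\begin{proof}[Proof of Observation \ref{closure}]
For a set $J$ of atoms, there is exactly one clause with atoms $J$ that is false at $w$. It is true at $x$ if and only if $J$ meets $w\triangle x$. This proves (a). For (b), given $w\notin X$, choose one atom from each $w\triangle x$. For (c), a family of $k+1$ nonempty sets can be hit by $k$ atoms if and only if two of its members meet. If they are pairwise disjoint, then at most one member of $X$ disagrees with $w$ on any atom. So $w$ is the majority of any three members, and is therefore unique.
\end{proof}

\begin{proof}[Proof of Observation \ref{inclusions}]
Given a min-expressible system, extend $\mathbb S$ by adding the remaining worlds one at a time. Put $K\star A=S_A\cap A$ for $A\neq\emptyset$, and $K\star\emptyset=\emptyset$. This is an AGM revision. Let $C_H$ consist of the closed sets meeting a sphere of $\mathbb S_i$, and $C_L$ of the other closed sets meeting an original sphere. These satisfy (C1)--(C3) and induce the same operator. So $\Sph\subseteq\Ind$, and $\Ind\subseteq\Weak$ by definition.

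We record two facts that hold in every finite logic. For an AGM revision $\star$, write $x\le y$ if $x\in K\star\cl{\{x,y\}}$. Then
\begin{equation}\label{rel}
K\star A=\{x\in A:x\le y\text{ for all }y\in A\}.
\end{equation}
The inclusion from left to right is (R4). For the other, take $y\in K\star A$; by (R4), $K\star\cl{\{x,y\}}\subseteq K\star A$. Next assume (C1)--(C3), let $C$ be $C_H$ or $C_H\cup C_L$, and put $U_C=\bigcup_{B\in C}K\star B$. Then
\begin{equation}\label{cred}
A\in C\quad\text{if and only if}\quad A\text{ meets }U_C.
\end{equation}
One direction follows from (R1), (R3) and (C1), and the other from (C2) or (C3).

Now suppose that all sets of at most three worlds are closed. The relation $\le$ is total. Let $x\le y\le z$ and $T=\{x,y,z\}$. By (R4), $z\in K\star T$ implies $y\in K\star T$, which implies $x\in K\star T$. Since $K\star T$ is nonempty, it contains $x$, and so $x\le z$. Thus $\le$ is a total preorder, and its lowest level is $K\star\M=K\subseteq U_{C_H}$. If $x\le y\in U_C$, then $\{x,y\}\in C$ and hence $x\in U_C$. Take as spheres the sets $\{x:x\le y\}$ for $y\in U_{C_H\cup C_L}$, and put in $\mathbb S_i$ those with $y\in U_{C_H}$. By \eqref{rel} and \eqref{cred}, this system is min-expressible and induces $\odot$. In both directions, $C_L=\emptyset$ corresponds to $\mathbb S_i=\mathbb S$.
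\end{proof}

\begin{proof}[Proof of Observation \ref{one}]
Let $\odot$ be induced with $C_L=\emptyset$. Every outcome has the form $K\star B$ with $B\in C_H$, since $K=K\star K$. By (C2), every closed set meeting an outcome is in $C_H$. The five postulates now follow from (R1)--(R4).

Conversely, put $C_H=\{A:K\odot A\subseteq A\}$. Let $K\star A$ be $K\odot A$ if $A\in C_H$, the singleton of the first world of $A$ if $\emptyset\ne A\notin C_H$, and $\emptyset$ if $A=\emptyset$. Consistency, vacuity and strong regularity give (C1)--(C3) and (R1)--(R3). Suppose that $B\subseteq A$ meets $K\star A$. If $A\in C_H$, then $B\in C_H$ and restriction gives (R4). Otherwise $B\notin C_H$, and $A$ and $B$ have the same first world. By relative success, the induced operator is $\odot$. The last assertion follows from Observations \ref{closure}(b) and \ref{inclusions}.
\end{proof}

\subsection{Two lemmas common to the lower bounds}

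In this subsection and the next two, $K=K_k$. The {\em colours} of a set $X$ of worlds are the indices $i$ such that some member of $X$ falsifies $\gamma_i$. They form the set $\col(X)$. Let $K[I]$ be the set of models of $\{\gamma_i:i\notin I\}$. The world $\{p_i\}$ lies in $K[I]$ exactly when $i\in I$, so $K[I]$ determines $I$. Moreover,
\begin{equation}\label{hide}
\cl{K\cup X}=K[\col(X)].
\end{equation}
To see this, consider a nontautological clause that includes no $\gamma_i$. Falsify its literals, and then make the remaining atoms $p_i$ false and the remaining atoms $r_j$ true. This gives a model of $K$. So every nontautological clause true in $K$ includes some $\gamma_i$, and equals it if it has at most $k$ literals. This proves \eqref{hide}.

A {\em frame} $(\Lambda,Z,\varphi)$ consists of disjoint sets $\Lambda,Z\subseteq\M\setminus K$ and a map $\varphi$ that assigns a nonempty set of colours to each nonempty subset of $\Lambda$. The worlds of $\Lambda$ will be at the second level, and those of $Z$ will be implausible. Let $\A$ be the family of closed subsets of $\Lambda\cup Z$ that meet $\Lambda$. The operator of the frame is
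\[
K\odot A=\begin{cases}
A\cap K&\text{if $A$ meets $K$},\\
\{\text{first world of }A\setminus(\Lambda\cup Z)\}&\text{if $A\cap K=\emptyset$ and $A\not\subseteq\Lambda\cup Z$},\\
K[\varphi(A\cap\Lambda)]&\text{if }A\in\A,\\
K&\text{if }A\subseteq Z.
\end{cases}
\]
A {\em selection} assigns to each $A\in\A$ a nonempty closed set $\sigma(A)\subseteq A\cap\Lambda$ such that:
\post{S1}{$\col(\sigma(A))=\varphi(A\cap\Lambda)$.}
\post{S2}{If $A,B\in\A$, $B\subseteq A$ and $B$ meets $\sigma(A)$, then $\sigma(B)=B\cap\sigma(A)$.}
\noindent It is {\em ranked} if, for some total preorder on $\Lambda$, each $\sigma(A)$ is the set of minimal members of $A\cap\Lambda$.

\begin{lemma}\label{frame}
Let $\odot$ be the operator of a frame. Then $\odot\in\Weak$ if and only if $\odot\in\Ind$, if and only if the frame has a selection. If it has a ranked selection, then $\odot\in\Sph$.
\end{lemma}

\begin{proof}
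Suppose that $\star,C_H,C_L$ witness $\odot\in\Weak$. For $z\in Z$ we have $z\notin K\odot\{z\}$, so $\{z\}\notin C_H\cup C_L$. For $A\in\A$, the outcome $K\odot A$ is neither $K$ nor a subset of $A$, so $A\in C_L$. By (C2), $K\star A$ avoids $Z$. By \eqref{hide} and (R4), the restriction of $\star$ to $\A$ is a selection.

Given a selection, define $\star$ by the same four cases as $\odot$. Keep the first two values, use $\sigma(A)$ in the third case, and use the singleton of the first world of $A$ (or $\emptyset$ if $A=\emptyset$) in the fourth. If $B\subseteq A$ meets $K\star A$, then $B$ falls under the same case as $A$, and (R4) follows. Conditions (R1)--(R3) are immediate. The sets $C_H=\{A:A\not\subseteq\Lambda\cup Z\}$ and $C_L=\A$ satisfy (C1)--(C3), and together with $\star$ they induce $\odot$.

If the selection is ranked, form $\mathbb S_i$ by starting from $K$ and adding the worlds outside $K\cup\Lambda\cup Z$ one at a time, in the fixed order. Then add the levels of $\Lambda$ to obtain $\mathbb S$. This system is min-expressible and induces $\odot$.
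\end{proof}

Applying (S2) twice to $A\cap B$ gives an exchange property of selections. For $A,B\in\A$,
\begin{equation}\label{exchange}
w,w'\in A\cap B,\quad w\in\sigma(A),\quad w'\in\sigma(B)\quad\Longrightarrow\quad w\in\sigma(B).
\end{equation}

\begin{lemma}\label{parity}
Fix $k$. Suppose that for every positive integer $\rho$ there are arbitrarily large $n$, numbers $N=\Omega(n^\rho)$, and operators $\odot_x$ on $K$ in $\F_{k,n}$, for $x\in\{0,1\}^N$, such that:

(a) $\odot_x\in\Sph$ if $x$ has odd parity, and $\odot_x\notin\Weak$ if $x$ has even parity;

(b) for all $A,B$, the truth value of $K\odot_xA=B$ is computed from $x$ by a circuit of size $2^{O(n)}$, whose depth is bounded independently of $\rho$ and $n$.

\noindent Then Theorem \ref{main} holds for this $k$.
\end{lemma}

\begin{proof}
Suppose that finitely many postulates characterize $\mathcal C_n$. Write their conjunction so that the operator occurs only in atomic formulas $K\odot A=B$ with $A,B$ variables. Replace each quantifier by a gate of fan-in $|\F_{k,n}|\le2^{(2n+1)^k}$. Instances of the fixed relations become constants. Replace the remaining atomic formulas by the circuits in (b). By (a), the resulting circuit computes parity. It has size $2^{O(n^k)}$ and depth at most some $D\geq2$ that does not depend on $\rho$. For $\rho=kD$, the parity lower bound requires size $2^{\Omega(n^{kD/(D-1)})}$, a contradiction.
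\end{proof}

\subsection{Proof of Theorem \ref{main} for $k\ge2$}

Fix $\rho$ and define the constants
\[
d=4(\rho+1)(k+1),\qquad t=2(d!\,k^{d+1}+1),\qquad s=(k+2)^2t,\qquad \ell=(\rho+1)s+1.
\]
Note that $\ell>d$. Let $m$ be large and put $N=m^\rho$. A {\em node} is a pair $(j,b)$ with $0\le j\le N$ and $b\in\{0,1\}$. Its {\em height} is $j$.

\paragraph{Step 1: codes for the nodes.}
Besides the atoms of $K$, take {\em code atoms} $(g,i,f)$ with $0\le g\le k$, $1\le i\le\ell$ and $1\le f\le m$. Thus $n=(k+1)\ell m+2k+1$ and $N=\Theta(n^\rho)$. We claim that each node $v$ can be given a set $h(v)$ of $\ell$ code atoms such that:
\post{H1}{Nodes whose heights are incongruent modulo $k+1$ have disjoint codes.}
\post{H2}{$|\bigcup_{v\in G}h(v)|\ge(\ell-\rho-1)|G|$ for every set $G$ of at most $s$ nodes.}

For a node $v$ of height $j$, put $h(v)=\{(j\bmod(k+1),i,f_{v,i}):1\le i\le\ell\}$, with the $f_{v,i}$ independent and uniformly random. This ensures (H1). Given $G$ of size $q\le s$, reveal its $q\ell$ choices in turn. Each repeats an earlier atom with conditional probability at most $s/m$. So, for $m\geq s$, the set $G$ violates (H2) with probability at most $2^{s\ell}(s/m)^{(\rho+1)q}$. There are at most $(4m^\rho)^q$ such sets. The total probability of failure is therefore at most
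\[
2^{s\ell}\sum_{q=1}^s\left(4s^{\rho+1}/m\right)^q,
\]
which is less than $1$ for large $m$. This proves the claim. We also have:
\post{H3}{If $|G|\le s$ and $v\in G$, then some atom of $h(v)$ lies in no $h(u)$ with $u\in G\setminus\{v\}$.}
\noindent Otherwise the union in (H2) would have at most $\ell|G|-\ell<(\ell-\rho-1)|G|$ members.

\paragraph{Step 2: the frames.}
Given $x\in\{0,1\}^N$, draw an arc from $(j-1,b)$ to $(j,b\oplus x_j)$ for all $1\le j\le N$ and both $b$. The nodes form two disjoint paths. Let $\Pi$ be the path starting at the {\em source} $(0,0)$, and $\Pi'$ the other path. The {\em target} $(N,0)$ lies on $\Pi$ exactly when $x$ has even parity.

Write $v^-$ for the predecessor of $v$. The {\em window} $\win(v)$ consists of $v$ and its $k$ nearest predecessors, or all its predecessors if there are fewer. Put $c(v)=\bigcup_{u\in\win(v)}h(u)$, and define the worlds
\begin{align*}
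y(v)&=c(v)\cup\{p_0\}&&\text{for $v$ other than the source},\\
y(v)&=c(v)\cup\{p_0,p_{k+1}\}&&\text{for the source},\\
a_1(v)&=h(v)\cup\{p_0,p_1\}&&\text{for $v$ of positive height},\\
a_i(v)&=c(v)\cup\{p_0,p_i\}&&\text{for $v$ of positive height and $2\le i\le k$}.
\end{align*}
These worlds are all distinct. Indeed, if $v\ne u$ and $v$ is at least as high as $u$, then $v\notin\win(u)$, so $h(v)\not\subseteq c(u)$ by (H3). No $r_j$ is true in any of them, so the colours of each are the indices of the atoms $p_i$ that it contains.

Let $Z=\{y(\text{target})\}$, let $\Lambda$ consist of all the other worlds just defined, and let $\varphi=\col$. Let $\odot_x$ be the operator of this frame.

Each window depends on at most $k$ bits of $x$. Hence, for a fixed world $w$, the statements $w\in\Lambda$ and $w\in Z$ are disjunctions of $O(N)$ conjunctions of input literals. For fixed $A,B$, the statement $K\odot_xA=B$ is built from these by a bounded number of layers of negations, and of conjunctions and disjunctions over worlds and colours. This gives condition (b) of Lemma \ref{parity}.

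\paragraph{Step 3: for even parity there is no selection.}
For $v$ of positive height, put
\[
R(v)=\{y(v^-),a_1(v),\dots,a_k(v),y(v)\}.
\]
The differences between $y(v)$ and the other $k+1$ members are nonempty and satisfy
\begin{align*}
y(v)\triangle y(v^-)&\subseteq(c(v)\triangle c(v^-))\cup\{p_{k+1}\},\\
y(v)\triangle a_1(v)&\subseteq(c(v)\cap c(v^-))\cup\{p_1\},\\
y(v)\triangle a_i(v)&=\{p_i\}\qquad(2\le i\le k).
\end{align*}
So they are pairwise disjoint. By Observation \ref{closure}(c), $R(v)$ is the closure of $R(v)\setminus\{y(v)\}$. In particular $R(v)\in\A$.

Suppose that $\sigma$ is a selection. For $1\le i\le k$, the only member of $R(v)$ with colour $i$ is $a_i(v)$. So $a_i(v)\in\sigma(R(v))$ by (S1). We show by induction that $y(v)\in\sigma(R(v))$ for every $v\in\Pi$ of positive height. Since $\sigma(R(v))$ is closed, it suffices to show that it contains $y(v^-)$.

If $v^-$ is the source, this follows from (S1), because $y(v^-)$ is the only member of $R(v)$ with colour $k+1$. Otherwise put $u=v^-$ and
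\[
T=\{y(u),a_2(u),a_1(v)\}\subseteq\Lambda.
\]
The set $T$ is closed. For $k\ge3$ this is Observation \ref{closure}(b). For $k=2$ it follows from Observation \ref{closure}(c), since $\maj T=y(u)\in T$. By (S1), $\sigma(T)$ contains $a_2(u)$ and $a_1(v)$. By induction, $y(u)\in\sigma(R(u))$. Applying \eqref{exchange} to $R(u)$ and $T$, with $w'=a_2(u)$, gives $y(u)\in\sigma(T)$. Applying it to $T$ and $R(v)$, with $w'=a_1(v)$, gives $y(u)\in\sigma(R(v))$. This completes the induction.

If $x$ has even parity, the target lies on $\Pi$. Then $\sigma$ selects a member of $Z$, which is impossible. By Lemma \ref{frame}, $\odot_x\notin\Weak$.

\paragraph{Step 4: members of $\A$ contain few worlds of two kinds.}
Let $A\in\A$. Every world of $A$ has at least $\ell$ code atoms. We show that $A$ contains fewer than $t$ worlds $a_1(u)$, and fewer than $(k+1)t$ worlds $y(u)$ with $u\in\Pi$ of positive height.

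Suppose otherwise. Then there are pairwise disjoint nonempty sets of nodes $G_1,\dots,G_t$, each of size at most $k+1$, and a set $J$ of atoms $p_i$, such that
\[
Y_j\cup J\in A\quad(1\le j\le t),\qquad\text{where }Y_j=\bigcup_{u\in G_j}h(u).
\]
In the first case, take singletons and $J=\{p_0,p_1\}$. In the second, take the windows of $t$ nodes whose heights are congruent modulo $k+1$, and $J=\{p_0\}$.

Put $G=\bigcup_jG_j$, so that $|G|\le(k+1)t\le s$. For an atom $e$ of $\bigcup_jY_j$, let $\mu(e)$ be the number of nodes of $G$ whose code contains $e$. Call $e$ {\em shared} if $\mu(e)\ge2$. By (H2),
\[
\sum_{e\text{ shared}}\mu(e)\le2\sum_e(\mu(e)-1)\le2(\rho+1)(k+1)t=dt/2.
\]
So at least $t/2>k\cdot d!\,k^d$ of the sets $Y_j$ have at most $d$ shared atoms. Either $k+1$ of these have the same shared part, or the sunflower lemma applies to their shared parts. Two sets $Y_j$ with different indices have only shared atoms in common. In both cases, therefore, we find $k+1$ of the $Y_j$ whose pairwise intersections all equal one set $Q$, with $|Q|\le d<\ell$. By Observation \ref{closure}(c), $Q\cup J\in A$. This world has fewer than $\ell$ code atoms, a contradiction.

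\paragraph{Step 5: for odd parity there is a ranked selection.}
Now the target lies on $\Pi'$. Let $L\subseteq\Lambda$ consist of all the worlds $a_i(v)$, on both paths, and the worlds $y(v)$ with $v\in\Pi$. Make $L$ the lowest level of a total preorder on $\Lambda$, and give each remaining world a level of its own. Let $\sigma(A)$ be the set of minimal members of $A\cap\Lambda$.

Condition (S2) holds for minimization in any total preorder. Condition (S1) holds because every world of $\Lambda$ has colour $0$ and those outside $L$ have no other colour. It remains to show that $\sigma(A)$ is closed. It is either a singleton or $A\cap L$. We have
\[
\cl{A\cap L}\subseteq A\subseteq L\cup\{y(v):v\in\Pi'\}.
\]
So it suffices to separate each $y(v)$ with $v\in\Pi'$ from $A\cap L$ by a clause of width $k$.

There is $u\in\win(v)$ such that $u$ has height $0$ or $a_1(u)\notin A$. Otherwise $A$ would contain $k+1$ worlds $a_1(u)$ whose codes are pairwise disjoint, by (H1). By Observation \ref{closure}(c) it would then contain the world $\{p_0,p_1\}$, which is not in $\Lambda\cup Z$. Fix such a node $u$, and put
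\[
G'=\{u':a_1(u')\in A\}\ \cup\ \bigcup\{\win(u'):u'\in\Pi,\ y(u')\in A\}.
\]
By the choice of $u$, and because $u\in\Pi'$, we have $u\notin G'$. By Step 4,
\[
|G'\cup\{u\}|\le t+(k+1)^2t+2\le s.
\]
By (H3), some atom $e\in h(u)$ lies in the code of no member of $G'$. Consider the clause
\[
\neg e\vee p_2\vee\dots\vee p_k.
\]
It has $k$ literals and is false at $y(v)$. It is true throughout $A\cap L$: the worlds $a_i(u')$ with $i\ge2$ contain $p_i$, and the other worlds of $A\cap L$ do not contain $e$.

Thus $\sigma$ is a ranked selection, and $\odot_x\in\Sph$ by Lemma \ref{frame}. Together with Step 3 this gives condition (a) of Lemma \ref{parity}, which completes the proof. \qed

\subsection{Tournaments, and proof of Theorem \ref{main} for $k=1$}

An {\em instance} $(V,E,\Delta)$ consists of a finite set $V$ of vertices, a set $E$ of arcs without loops or opposite pairs, and a set $\Delta$ of three-element subsets of $V$. A {\em solution} is a tournament on $V$ in which $u$ beats $v$ for every $(u,v)\in E$, and each triple in $\Delta$ has a member that beats the other two. The instance is {\em sparse} if no four-element set has all four of its triples in $\Delta$.

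\begin{lemma}\label{embed}
Let $k\in\{1,2\}$, and let $(V,E,\Delta)$ be an instance, which is sparse if $k=2$. There is a frame in $\F_{k,n}$, with $n=O(\log|V|)$, that has a selection if and only if the instance has a solution. If $k=1$ and $E$ is acyclic, it has a ranked selection. The table of its operator can be computed in time $2^{O((\log|V|)^k)}$.
\end{lemma}

\begin{proof}
{\em Construction.} For each $(u,v)\in E$, add a {\em new} vertex $z_{uv}$ and the triple $\{u,z_{uv},v\}$. Call the enlarged sets $V^+$ and $\Delta^+$. Sparseness is preserved, since each new vertex is in only one triple.

Give each vertex a set of code atoms so that the following holds.
\post{CF}{For disjoint $X,Y\subseteq V^+$ with $|X|\le2$ and $|Y|\le3$, some atom is in the code of every member of $X$ and of no member of $Y$.}
\noindent An atom assigned at random satisfies each of these requirements with probability at least $1/32$. By conditional expectations, we can find in polynomial time an assignment that satisfies at least this fraction of the requirements not yet satisfied. So $O(\log|V|)$ atoms suffice.

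Identify each vertex with the world consisting of its code and $p_0$, together with $p_1$ if the vertex is new. Put $\Lambda=V^+$ and $Z=\bigcup_{T\in\Delta^+}\cl T\setminus\Lambda$. All these worlds falsify $\gamma_0$. Put $\varphi(X)=\{0,1\}$ if $X$ consists of new vertices or has the form $\{z_{uv},v\}$, and $\varphi(X)=\{0\}$ otherwise. The table is computed by running through the $2^{O(n^k)}$ sets of clauses.

{\em The sets $A\cap\Lambda$.} By (CF), unit clauses show that $\cl X\cap\Lambda=X$ whenever $X\subseteq\Lambda$ and $|X|\le3$. Now let $A\in\A$ and $X=A\cap\Lambda$.

If $k=1$, then $X$ is a singleton or a subset of a triple in $\Delta^+$. Indeed, the world $\bigcup X$ lies in $\cl X\subseteq\Lambda\cup Z$. So it lies in $\cl Y$ for some $Y$ that is a singleton of $\Lambda$ or a member of $\Delta^+$. Then $\bigcup X\subseteq\bigcup Y$, and (CF) gives $X\subseteq Y$.

If $k=2$, then $|X|\le2$ or $X\in\Delta^+$. Indeed, let $T\subseteq X$ be a triple. Then $\cl T=T\cup\{\maj T\}\subseteq\Lambda\cup Z$. The world $\maj T$ differs from each vertex $w$, by (CF) applied to two members of $T\setminus\{w\}$ against $w$. So $\maj T=\maj T'$ for some $T'\in\Delta^+$. If $T\neq T'$, take $u\in T\setminus T'$ and $u'\in T\setminus\{u\}$. Applying (CF) to $\{u,u'\}$ and $T'\setminus\{u'\}$ gives an atom of $\maj T$ outside $\maj T'$, a contradiction. Thus every triple in $X$ belongs to $\Delta^+$, and sparseness gives $|X|\le3$.

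{\em From a solution to a selection.} Extend the tournament to $V^+$. Let $z_{uv}$ beat $v$ and lose to all other old vertices, and orient pairs of new vertices arbitrarily. By the preceding paragraphs, each $A\cap\Lambda$ with $A\in\A$ has a member that beats all the others. Let $\sigma(A)$ be its singleton. Then (S2) holds. This member is new exactly when $\varphi(A\cap\Lambda)=\{0,1\}$, so (S1) holds.

If $k=1$ and $E$ is acyclic, take instead a linear order on $V^+$ with $u<z_{uv}<v$ for all $(u,v)\in E$. On singletons and on subsets of triples in $\Delta^+$, the least member has the colours prescribed by $\varphi$. So minimization gives a ranked selection.

{\em From a selection to a solution.} List $V^+$ with the new vertices before the old ones, and let $\tau(A)$ be the earliest member of $\sigma(A)$ in this list. By (S1), $\tau(A)$ is new exactly when $\varphi(A\cap\Lambda)=\{0,1\}$. By (S2), $\tau(A)\in B\subseteq A$ implies $\tau(B)=\tau(A)$.

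For a pair $\{u,v\}$ contained in a triple of $\Delta^+$, let $\tau(\cl{\{u,v\}})$ be the winner. Orient the other pairs arbitrarily. For $T\in\Delta^+$, the vertex $\tau(\cl T)$ beats the other two members of $T$. If $(u,v)\in E$, then $z_{uv}$ beats $v$. So $\tau(\cl{\{u,z_{uv},v\}})$, which is old, must be $u$. Hence $u$ beats $v$, and the restriction of the tournament to $V$ is a solution.
\end{proof}

For distinct vertices $a,b,a',b'$, the {\em gadget} $\Gamma(a,b;a',b')$ consists of the arcs $(a',a)$ and $(b,b')$ and the triples $\{a',a,b\}$ and $\{a',b,b'\}$. If $a$ beats $b$ in a solution, then the first triple makes $a'$ beat $b$, and the second makes $a'$ beat $b'$.

\begin{proof}[Proof of Theorem \ref{main} for $k=1$]
For $x\in\{0,1\}^N$, form the two paths of Step 2. Take vertices $a_v,b_v$ for each node $v$, and the gadget $\Gamma(a_{v^-},b_{v^-};a_v,b_v)$ for each $v$ of positive height. Add the arcs $(a_{\rm source},b_{\rm source})$ and $(b_{\rm target},a_{\rm target})$.

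For even parity, the gadgets along $\Pi$ make $a_{\rm target}$ beat $b_{\rm target}$, so there is no solution. For odd parity, the arcs are acyclic. Indeed, the vertices $a_v$ alone and the vertices $b_v$ alone carry no cycle. A cycle would therefore use both added arcs and a path from $b_{\rm source}$ to $b_{\rm target}$ through vertices $b_v$, and there is no such path. By Lemmas \ref{embed} and \ref{frame}, the operators of the resulting frames satisfy condition (a) of Lemma \ref{parity}, with $n=O(\log N)$.

Name the two new vertices of each gadget after its node $v$. Then $V^+$ does not depend on $x$, and we use the same codes for all $x$. Whether a given triple is in $\Delta^+$ depends on at most one bit of $x$, and so does each value of $\varphi$. For each world $w$, the statement $w\in Z$ is thus a constant or a disjunction of input literals. Since $N\le|V^+|\le2^n$, condition (b) follows as in Step 2.
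\end{proof}

\subsection{Proof of Theorem \ref{rep}}

\noindent{\bf (2) to (1):}
Here $H=\bigcup\mathbb S_i$ and $P=\bigcup\mathbb S$, so vacuity and rejection hold. Given $S$ as in layering, let $U$ be the least sphere not contained in $S$. Then $U\in\mathbb S_i$ if and only if $H\not\subseteq S$. If $A$ meets $U\setminus S$ but not $S$, then $S_A=U$ and $S_A\cap A=A\cap(U\setminus S)$. So $U\setminus S$ is a layer over $S$.

\smallskip\noindent{\bf (1) to (2):}
By vacuity, $K\subseteq H\subseteq P$. Applying the definition of a layer to singletons shows that a layer over $S\subsetneq H$ lies in $H$, and that a layer over $S\supseteq H$ lies in $P$. Start with $S=K$ and repeatedly add a layer over the current set. The resulting chain passes through $H$ and ends at $P$. Let it be $\mathbb S$, and let $\mathbb S_i$ be its part up to $H$. By vacuity, rejection and the definition of a layer, this system is min-expressible and induces $\odot$.

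\smallskip\noindent{\bf The algorithm:}
Check vacuity and rejection, and try to build the chain just described. If this succeeds, then $\odot\in\Sph$. If at some stage no layer exists, then layering fails. It remains to find a layer over $S$ in polynomial time whenever there is one.

For $A$ disjoint from $S$, let $\mathcal X(A)$ consist of the nonempty closed $X\subseteq A$ such that $K\odot B=o_S(B\cap X)$ for every closed $B\subseteq A$ meeting $X$. These families can be computed from the table in polynomial time. A nonempty $L\subseteq\M\setminus S$ is a layer if and only if $A\cap L\in\mathcal X(A)$ whenever $A$ meets $L$ but not $S$.

Each $\mathcal X(A)$ is closed under nonempty intersections. Indeed, if $X,Y\in\mathcal X(A)$ and $B\subseteq A$ meets $X\cap Y$, then
\[
K\odot B=o_S(B\cap X)=K\odot(B\cap X)=o_S(B\cap X\cap Y).
\]
The first two equalities use $X\in\mathcal X(A)$, and the last uses $Y\in\mathcal X(A)$.

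For each $w\notin S$, start with $L=\{w\}$. While some $A$ disjoint from $S$ has $\emptyset\neq A\cap L\notin\mathcal X(A)$, add to $L$ the least member of $\mathcal X(A)$ that includes $A\cap L$. If no member includes it, abandon $w$. Each step enlarges $L$ and keeps it inside every layer containing $w$. So within $|\M|$ steps we either obtain a layer or learn that no layer contains $w$. \qed

\subsection{Proof of Theorem \ref{complexity}}

For membership in NP, guess the table of $\star$ and the sets $C_H,C_L$, and check the definitions. Part 3 follows from Observations \ref{closure}(b) and \ref{inclusions} and Theorem \ref{rep}.

\smallskip\noindent{\bf A reduction from 3-SAT:}
We may assume that each clause has three distinct variables. Take one vertex for each literal, positive or negative. For each clause $l_0\vee l_1\vee l_2$, take three further vertices $t_0,t_1,t_2$, the triple $\{t_0,t_1,t_2\}$, and the gadgets $\Gamma(\neg l_j,l_j;t_j,t_{j+1})$, with indices modulo $3$.

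This instance is sparse. Suppose that all triples of a four-element set are in $\Delta$. Then the set has at least two clause vertices, all from the same clause. If it has exactly two, its two literals form a triple with each of them, so two literals of the clause have the same variable. If it has three, its literal equals each of $l_0,l_1,l_2$. Both cases are impossible.

Given a solution, call a literal true if it beats its complement. If all literals of a clause were false, each $t_j$ would beat $t_{j+1}$, and $\{t_0,t_1,t_2\}$ would be a cycle. So the formula is satisfied.

Conversely, take a satisfying assignment and let each true literal beat its complement. In each clause, choose a true literal $l_i$. Let $t_{i+1}$ beat $t_i$, and let $t_j$ beat $t_{j+1}$ for $j\ne i$. Let $l_j$ beat $t_j$ if $l_j$ is true, and let $t_j$ beat $l_j$ otherwise. None of these pairs carries an arc of $E$. Orient the arcs of $E$ as required, and all other pairs arbitrarily. Then $t_{i+1}$ wins the clause triple. Both triples of the $j$th gadget are won by $l_j$ if it is true, and by $t_j$ if it is false. So this is a solution.

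By Lemmas \ref{embed} and \ref{frame}, for $k\in\{1,2\}$ a formula of length $N$ can be converted, in time $2^{O((\log N)^k)}$, into the table of an operator that lies in $\Ind$ if and only if the formula is satisfiable. This proves part 1.

\smallskip\noindent{\bf Part 2:}
A polynomial algorithm for $k=2$ would decide 3-SAT in time $2^{O(\log^2N)}$, contrary to ETH.

On the other hand, by \eqref{rel} and \eqref{cred}, a witness for membership in $\Ind$ is determined by a binary relation on worlds and two sets of worlds. So a table of length $M$ can be tested in time $2^{O(4^n)}M^{O(1)}$. Different sets of clauses $\neg p\vee\neg q$ with $p\neq q$ have different sets of models, so $M\ge2^{\binom n2}$ and $4^n=2^{O(\sqrt{\log M})}$. If the problem were NP-complete, 3-SAT could therefore be decided in time $2^{N^{o(1)}}$, again contrary to ETH. \qed

\end{document}
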